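\documentclass[11pt, twoside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{notation}[theor]{Notation}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\newtheorem{assump}[theor]{Assumption}
\numberwithin{equation}{section}

\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\mr}{\mathrm}
\newcommand{\es}{\emptyset}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\term}[1]{\textbf{\emph{#1}}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mbW}{\mathbf{W}}
\newcommand{\mbbE}{\mathbb{E}}
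\newcommand{\mbbG}{\mathbb{G}}
\newcommand{\mbbN}{\mathbb{N}}
\newcommand{\mbbP}{\mathbb{P}}
\newcommand{\msfC}{\mathsf{C}}
\newcommand{\msfN}{\mathsf{N}}

\title{Random expansions of trees via bounded differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Koponen and Tousinejad studied random expansions, generated by a $PLA^*$-network, of trees which have all leaves on one fixed level, have superlogarithmic and polynomially bounded branching, and satisfy a homogeneity condition on siblings. Their main theorem concerns networks and queries whose aggregations are suitably continuous and are conditioned on positive closure types. It says that such a query is asymptotically equivalent to a closure-basic formula and obeys a convergence law. We give a short proof, based on one counting lemma and one application of the bounded differences inequality. When an argument of an aggregation ranges over a single tuple, the original continuity hypothesis is insufficient, as we show by examples, and we prove the theorem with that hypothesis corrected. The hypotheses on the trees and on all other aggregations are unchanged.
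\end{abstract}

\maketitle

\section{Introduction}

\noindent
The zero-one law of Glebskii et al.\ \cite{GKLT} and Fagin \cite{Fag} can be proved in two steps. One shows that every tuple in a large random structure has all the extensions that it could have, and then one uses this to remove quantifiers. If the logic can form averages, the existence of extensions is not enough. One must know their proportions, for all tuples at once.

Koponen and Tousinejad \cite{KT} do this for structures which consist of a given tree together with random relations. Think of a tree whose levels below the root are schools, classes and pupils, with a random property of schools that influences a random property of pupils. In an average over all pupils the terms are dependent, and the schools enter with very different weights. Averages over tuples of pupils have more complicated weights. These weights are the main difficulty.

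In the setting of \cite{KT} one has trees $\mcT_n$, $n \in \mbbN^+$, and a logic $PLA^*$ with values in $[0,1]$ in which aggregation functions take the place of quantifiers. A network of $PLA^*$-formulas generates a random expansion of $\mcT_n$, and another formula $\varphi(\bar{x})$ is the query. Suppose that
\begin{enumerate}
\item all leaves are on one fixed level, the branching is superlogarithmic and polynomially bounded in $n$, and every nonroot vertex has superlogarithmically many siblings with nearly the same subtree counts (Assumption~\ref{trees}), and
\item the aggregations in the network and in $\varphi$ are suitably continuous and are conditioned on positive closure types (Definition~\ref{tame}).
\end{enumerate}
The main theorem \cite[Theorem~8.1]{KT} then says that
\begin{itemize}
\item[(a)] with probability tending to 1, the value of $\varphi(\bar{a})$ is, for all $\bar{a}$, close to a number which depends only on the structure induced on the root, $\bar{a}$ and the ancestors of $\bar{a}$, and
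\item[(b)] for tuples $\bar{a}$ in a given configuration in the tree, this value has a limit distribution with finite support.
\end{itemize}

The proof in \cite{KT} first finds the proportions of one-vertex extensions inside every large set of siblings. It reaches larger extensions by an induction on their size with two cases, one of which partitions siblings into classes of nearly equal weight. Further reductions lead from special closure types to general ones, and the aggregations are then removed by a theorem from \cite{KW3}.

We treat extensions of all sizes at once. The only fact needed about the weights is that no new vertex lies in more than a fraction $o(1/\ln n)$ of the extensions of a tuple (Lemma~\ref{spread}). Hence one random atomic fact has little influence on any proportion, and the bounded differences inequality gives enough concentration for a union bound over all tuples. The induction on size, the partition and the reductions are no longer needed. We also remove aggregations directly, so the bounded differences inequality is the only result that we quote.

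One hypothesis has to be corrected. Continuity and admissibility, as defined in \cite{KT}, constrain an aggregation function only when all its inputs are long. The theorem there also allows conditioning formulas of rank 0, which produce inputs of length 1, and in this case it is false as stated (Examples~\ref{rank zero} and~\ref{mixed}). For such aggregations we require the continuity condition with the relevant inputs kept at length 1. If all ranks are 0, this is ordinary continuity on one-term sequences, which holds for maximum, minimum and the means. If no rank is 0, our hypothesis is exactly that of \cite{KT}. Remark~\ref{comparison} compares the two statements in full.

\medskip

\noindent
{\bf Related work.}
The framework and the theorem are due to Koponen and Tousinejad, and we know of no proof other than theirs. We keep their plan of alternating, along the network, between proportions of types and elimination of aggregations. That plan is also used by Koponen and Weitk\"amper \cite{KW2}, and by Koponen \cite{Kop} for base structures of bounded degree. The continuity notion comes from \cite{KW1, KW3} and builds on work of Jaeger \cite{Jae}. Our elimination step groups the entries of a sequence by type, as in those papers, and Lemma~\ref{limit} takes the place of the comparison of two continuity notions in \cite{KW3}.

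The probabilistic ideas are familiar from random graphs. Uniform concentration of extension counts was studied by Spencer \cite{Spe}, and martingale bounds for densities of small subgraphs are standard; see for example \cite{LS}. Recent results on real-valued logics over random graphs, without a base tree, are found in \cite{ABL, BZ}.

\medskip

\noindent
{\bf Organization.}
Sections~\ref{preliminaries}--\ref{expansions} contain the definitions and a lemma on aggregation functions. Section~\ref{core} contains the counting lemma and the two halves of the induction. In Section~\ref{main section} we state and deduce the theorem, and give the examples concerning rank 0.

\section{Preliminaries}\label{preliminaries}

\noindent
The domain of a structure $\mcA$ is $A$, and its reduct to a signature $\sigma'$ is $\mcA \res \sigma'$. Tuples of variables have distinct entries, while tuples of elements need not. Both may be empty. By $[0,1]^{<\omega}$ we mean the set of nonempty finite sequences in $[0,1]$.

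\begin{lem}[McDiarmid {\cite[Lemma~1.2]{McD}}]\label{mcdiarmid}
Let $Z$ be a real function of finitely many independent random variables $X_i$. Suppose that changing $X_i$ alone changes $Z$ by at most $w_i$, and that $\sum_i w_i^2 \leq W$, where $W > 0$. Then for all $\varepsilon > 0$,
\[
\mbbP\big(|Z - \mbbE Z| \geq \varepsilon\big) \leq 2\exp(-2\varepsilon^2/W).
\]
\end{lem}

\begin{notation}\label{approx}
Suppose that for each $n$ we have a random finite set $J_n$ and random numbers $X_n(u), Y_n(u) \in [0,1]$ for $u \in J_n$. Omitting $n$, we write ``$X(u) \approx Y(u)$ for $u \in J$'' if
\[
\max_{u \in J_n} |X_n(u) - Y_n(u)| \to 0 \quad \text{in probability as } n \to \infty,
\]
where an empty maximum is 0. Being bounded, the maximum then tends to 0 in expectation too. The relation $\approx$ is transitive. It is preserved by continuous functions $[0,1]^k \to [0,1]$, by averaging over sets of indices, and by taking the union of a fixed number of index sets.
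\end{notation}

\section{The logic and its aggregation functions}\label{logic}

\noindent
\term{Throughout, $\tau = \{E\}$ with $E$ binary, and $\sigma \supseteq \tau$ is a finite relational signature.}

An $m$-ary \term{aggregation function} is a map $F : ([0,1]^{<\omega})^m \to [0,1]$ whose value is unchanged when the entries of any input sequence are permuted. Examples are max, min, the arithmetic and geometric means, and $\mr{length}^{-\beta}(\bar{r}) = |\bar{r}|^{-\beta}$ for $0 < \beta \leq 1$.

\begin{defin}
The formulas $\varphi(\bar{x})$ of $PLA^*(\sigma)$ and their values $\mcA(\varphi(\bar{a})) \in [0,1]$ in finite $\sigma$-structures are defined as follows. We write $\mcA \models \varphi(\bar{a})$ if the value is 1, and $\chi(\bar{a}, \mcA)$ for $\{\bar{b} : \mcA \models \chi(\bar{a}, \bar{b})\}$.
\begin{enumerate}
\item Each $c \in [0,1]$ is a formula with value $c$. Each first-order atomic formula is a formula, with its usual value 0 or 1.
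\item If $\msfC : [0,1]^k \to [0,1]$ is continuous and $\varphi_1, \ldots, \varphi_k$ are formulas, then so is $\msfC(\varphi_1, \ldots, \varphi_k)$. Its value is obtained by applying $\msfC$ to their values.
\item If $F$ is an $m$-ary aggregation function and $\varphi_i(\bar{x}, \bar{y})$, $\chi_i(\bar{x}, \bar{y})$ are formulas, then so is the \term{aggregation}
\begin{equation}\label{aggregation}
F(\varphi_1, \ldots, \varphi_m : \bar{y} : \chi_1, \ldots, \chi_m),
\end{equation}
which binds $\bar{y}$. Its value at $\bar{a}$ is 0 if some $\chi_i(\bar{a}, \mcA)$ is empty. Otherwise it is $F(\bar{r}_1(\bar{a}), \ldots, \bar{r}_m(\bar{a}))$, where
\begin{equation}\label{inputs}
\bar{r}_i(\bar{a}) = \big(\mcA(\varphi_i(\bar{a}, \bar{b})) : \bar{b} \in \chi_i(\bar{a}, \mcA)\big).
\end{equation}
\end{enumerate}
\end{defin}

\noindent
We use the connectives $\neg x = 1-x$, $x \wedge y = \min(x,y)$ and $(x \to y) = \min(1, 1-x+y)$. First-order formulas are regarded as $PLA^*$-formulas by reading $\exists y\, \varphi$ as $\max(\varphi : y : 1)$.

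\begin{defin}\label{continuity}
(i) A \term{profile} is a function $\mu : K \to [0,1]$ with sum 1, where $K \subseteq [0,1]$ is finite. It may take the value 0. A sequence $\bar{r} \in [0,1]^{<\omega}$ is \term{$\delta$-close} to $\mu$ if, by moving each entry at most $\delta$, one can get a sequence in $K$ in which each $c \in K$ has relative frequency within $\delta$ of $\mu(c)$.

(ii) Let $I \subseteq \{1, \ldots, m\}$. An \term{$I$-test} for profiles $\mu_1, \ldots, \mu_m$ is a sequence $(\bar{r}_{1,k}, \ldots, \bar{r}_{m,k})$, $k \in \mbbN$, such that
\begin{itemize}
\item for each $i$ and each $\delta > 0$, $\bar{r}_{i,k}$ is $\delta$-close to $\mu_i$ for all large $k$, and
\item the length of $\bar{r}_{i,k}$ is always 1 if $i \in I$, and is strictly increasing in $k$ if $i \notin I$.
\end{itemize}

(iii) An $m$-ary aggregation function $F$ is \term{$I$-continuous} if, for any two $I$-tests for the same profiles, the difference between the values of $F$ at their $k$th terms tends to 0.
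\end{defin}

\noindent
The $\es$-tests are the convergence testing sequences of \cite{KT}, with parameters $c$ and $\mu_i(c)$. So $\es$-continuous means continuous in the sense of \cite[Definition~4.5]{KT}. (The weaker property called admissibility there considers only profiles without zeros.) At the other extreme, $\{1, \ldots, m\}$-continuity says that the restriction of $F$ to one-term sequences is a continuous function on $[0,1]^m$.

\begin{lem}\label{limit}
Let $F$ be $I$-continuous and let $\mu_1, \ldots, \mu_m$ be profiles. There is $L \in [0,1]$ such that for every $\varepsilon > 0$ there is $\delta > 0$ with the following property. If each $\bar{r}_i$ is $\delta$-close to $\mu_i$, and has length 1 for $i \in I$ and length at least $1/\delta$ for $i \notin I$, then $|F(\bar{r}_1, \ldots, \bar{r}_m) - L| \leq \varepsilon$.
\end{lem}

\noindent
{\bf Proof.}
If there is an $I$-test for these profiles, pass to a subsequence on which $F$ converges and let $L$ be the limit. Otherwise let $L = 0$. By $I$-continuity, $F$ tends to $L$ along every $I$-test for these profiles. If some $\varepsilon$ had no suitable $\delta$, then counterexamples for $\delta = 1, \frac12, \frac13, \ldots$ would have a subsequence which is such an $I$-test, a contradiction.
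\hfill $\square$

\section{Trees and closure types}\label{types}

\noindent
\term{We fix $\Delta \in \mbbN^+$. All trees are finite and rooted, and have height at most $\Delta$.}

A tree is viewed as a $\tau$-structure in which $E(a,b)$ means that $b$ is a child of $a$. The root is on level 0. A set of vertices is \term{closed} if it contains the root and all ancestors of its members, and $\cl(\bar{a})$ is the least closed set containing the entries of $\bar{a}$.

A \term{tree embedding} is an injection $f$ from one tree to another which preserves the root and $E$. Its image is closed, $f(\cl(\bar{s})) = \cl(f(\bar{s}))$, and the restriction of $f$ to $\cl(\bar{s})$ is determined by $f(\bar{s})$.

\begin{defin}\label{closure types}
Let $\tau \subseteq \sigma' \subseteq \sigma$. A \term{diagram} over $\sigma'$ is a pair $(\mcS, \bar{s})$ where $\mcS$ is a $\sigma'$-expansion of a tree and $S = \cl(\bar{s})$.

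(i) Choose some of the facts $R(\bar{u})$ and $\neg R(\bar{u})$, $R \in \sigma' \setminus \tau$, which are true in $\mcS$. There is a first-order formula $p(\bar{x})$ which says, in expansions of trees, that some tree embedding of $S$ sends $\bar{s}$ to $\bar{x}$ and preserves the chosen facts. We call it a \term{closure type over $\sigma'$}. It is \term{complete} if all the facts were chosen.

(ii) If $p(\bar{x}, \bar{y})$ has the diagram $(\mcS, \bar{s}\bar{t})$, then its \term{$\bar{y}$-rank} is $|S \setminus \cl(\bar{s})|$.

(iii) A \term{closure-basic formula} has the form $\bigwedge_{i=1}^k (p_i(\bar{x}) \to c_i)$, where the $p_i$ are complete closure types over $\sigma$ and $c_i \in [0,1]$.
\end{defin}

\noindent
Equivalence, implication and satisfiability will refer to expansions of trees, and we identify equivalent closure types. As $|S| \leq 1 + \Delta|\bar{s}|$, there are only finitely many closure types in given variables. Every tuple $\bar{a}$ satisfies exactly one complete closure type over $\sigma'$, denoted $\tp_{\sigma'}(\bar{a})$. A complete closure type $p$ determines complete closure types $p \res \sigma''$ over smaller signatures and $p \res \bar{x}$ in fewer variables. An arbitrary closure type $p$ also determines $p \res \tau$, obtained by choosing no facts in (i).

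Call $\varphi(\bar{x})$ \term{local} if its value at $\bar{a}$, in expansions of trees, depends only on $\tp_\sigma(\bar{a})$. Constants, atomic formulas and closure types are local. If a local formula belongs to $PLA^*(\sigma')$, then its value depends only on $\tp_{\sigma'}(\bar{a})$, because the other relations can be made empty without changing the value.

\section{The base trees and their random expansions}\label{expansions}

\noindent
Let $\mcT_n$, $n \in \mbbN^+$, be trees. For $v \in T_n$ and a tree $\mcU$, let $\msfN(v, \mcU)$ count the substructures of $\mcT_n$ that are isomorphic to $\mcU$ and have $v$ as their root. \term{From now on we make the following assumption}, which is \cite[Assumption~6.3]{KT}.

\begin{assump}\label{trees}
There are positive functions $g_1, g_2, g_3, g_4$ tending to infinity, with $g_4$ a polynomial and
\[
g_3(n)/\ln n \to \infty, \qquad g_1(n) - g_3(n) \to \infty, \qquad g_2(n)/g_1(n) \to 0,
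\]
such that the following hold.
\begin{enumerate}
\item Every leaf of $\mcT_n$ is on level $\Delta$.
\item The number of children of any other vertex lies in $[g_1(n), g_4(n)]$.
\item For each tree $\mcU$ with more than one vertex and all large $n$, every nonroot $v \in T_n$ with $\msfN(v, \mcU) > 0$ has at least $g_3(n)$ siblings $w$ with $|\msfN(w, \mcU) - \msfN(v, \mcU)| < g_2(n)$.
\end{enumerate}
\end{assump}

\noindent
In particular $|T_n|$ is bounded by a polynomial in $n$. Let $\mbW_n$ be the set of expansions of $\mcT_n$ to $\sigma$.

\begin{defin}
A \term{$PLA^*(\sigma)$-network based on $\tau$} is a directed acyclic graph $\mbbG$ on $\sigma \setminus \tau$ together with a formula $\theta_R(\bar{x})$ for each vertex $R$. Here $|\bar{x}|$ is the arity of $R$, and $\theta_R$ uses only $E$ and the parents of $R$. The network induces the distribution
\[
\mbbP_n(\mcA) = \prod_{R \in \sigma \setminus \tau} \Big( \prod_{\bar{b} \in R^\mcA} \mcA(\theta_R(\bar{b})) \prod_{\bar{b} \notin R^\mcA} \big(1 - \mcA(\theta_R(\bar{b}))\big) \Big), \qquad \mcA \in \mbW_n.
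\]
\end{defin}

\noindent
\term{We fix such a network, and $\mcA$ now denotes a random member of $\mbW_n$.} List $\sigma \setminus \tau$ as $R_1, \ldots, R_\ell$, with parents before children. Put $\sigma_j = \tau \cup \{R_1, \ldots, R_j\}$ and $\tp_j = \tp_{\sigma_j}$. The product formula says that, given $\mcA \res \sigma_{j-1}$, the events $\mcA \models R_j(\bar{b})$ are independent and have probabilities $\mcA(\theta_{R_j}(\bar{b}))$.

\begin{defin}\label{positive}
For a closure type $\chi(\bar{x}, \bar{y})$ let
\[
d_\chi(\bar{a}) = \frac{|\chi(\bar{a}, \mcA)|}{|(\chi \res \tau)(\bar{a}, \mcT_n)|},
\]
with $0/0 = 0$. We call $\chi$ \term{$\bar{y}$-positive} if, for every complete closure type $q(\bar{x})$ over $\sigma$ such that $q \wedge \chi$ is satisfiable, there is $\alpha > 0$ with $d_\chi(\bar{a}) \approx \alpha$ for $\bar{a}$ satisfying $q$.
\end{defin}

\noindent
This agrees with \cite[Definition~7.22]{KT}. Indeed, by the first assertion of Lemma~\ref{spread}, if $q \wedge \chi$ is satisfiable and $n$ is large, then it is satisfiable in $\mbW_n$ and the denominator is nonzero for all $\bar{a}$ satisfying $q$. Closure types over $\tau$ are positive, with $\alpha = 1$.

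\begin{defin}\label{tame}
The \term{tame} formulas are those built from local formulas by continuous connectives and by aggregations~\eqref{aggregation} in which
\begin{enumerate}
\item each $\varphi_i(\bar{x}, \bar{y})$ is tame,
\item each $\chi_i(\bar{x}, \bar{y})$ is a $\bar{y}$-positive closure type over $\sigma$, not necessarily complete, and
\item $F$ is $I$-continuous, where $I = \{i : \chi_i \text{ has $\bar{y}$-rank } 0\}$.
\end{enumerate}
\end{defin}

\section{Balance, convergence, and elimination}\label{core}

\subsection{Counting extensions in the tree}

Let $\mcS$ be a tree and let $S_0 \subseteq S$ be closed. For a tree embedding $e : S_0 \to T_n$, let $\Ext(e)$ be the set of tree embeddings $S \to T_n$ that extend $e$.

\begin{lem}\label{spread}
Let $\kappa = |S|$ and $\eta_n = 2\kappa/(g_3(n) - \kappa)$. For all large $n$ and all tree embeddings $e : S_0 \to T_n$, the set $\Ext(e)$ is nonempty, and each $v \in T_n$ belongs to $f(S \setminus S_0)$ for at most a proportion $\eta_n$ of the $f \in \Ext(e)$. In particular $|\Ext(e)| \geq 1/\eta_n$ if $S_0 \neq S$.
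\end{lem}

\noindent
{\bf Proof.}
For large $n$, every vertex of $\mcT_n$ on a level less than $\Delta$ has at least $\kappa$ children. So $e$ can be extended one vertex at a time, parents first.

Fix $u \in S \setminus S_0$ and $v \in T_n$. It suffices to show that $f(u) = v$ for at most a proportion $2/(g_3(n) - \kappa)$ of the $f \in \Ext(e)$. Let $\mcU$ be the tree formed by $u$ and its descendants, which is disjoint from $S_0$. We prove the bound separately among the $f$ with each given restriction $f_0$ to the closed set $S \setminus U$.

Let $u'$ be the parent of $u$, and let $V$ be the set of children of $f_0(u')$ outside the image of $f_0$. Then $f(u) \in V$. The image of $f_0$ is closed, so it contains no descendant of any $w \in V$. Hence exactly $|\mr{Aut}(\mcU)| \cdot \msfN(w, \mcU)$ extensions of $f_0$ send $u$ to $w$. We may assume that $v \in V$ and $\msfN(v, \mcU) > 0$, and then the proportion in question is
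\[
\msfN(v, \mcU) \Big/ \sum_{w \in V} \msfN(w, \mcU).
\]
At most $\kappa$ siblings of $v$ are missing from $V$. So it is enough to find at least $g_3(n)$ siblings $w$ of $v$ with $\msfN(w, \mcU) \geq \msfN(v, \mcU)/2$.

If $U = \{u\}$, then all siblings qualify, and there are at least $g_1(n) - 1 \geq g_3(n)$ of them. Otherwise, take a copy of $\mcU$ rooted in $v$ and replace one fixed leaf of it by any sibling outside the copy. This shows that $\msfN(v, \mcU) \geq g_1(n) - \kappa \geq 2g_2(n)$ for large $n$, so the siblings given by Assumption~\ref{trees}(3) qualify.
\hfill $\square$

\medskip

\noindent
The lemma applies to closure types as follows. Let $\chi(\bar{x}, \bar{y})$ have the diagram $(\mcS, \bar{s}\bar{t})$, let $S_0 = \cl(\bar{s})$, and let $\bar{a} = e(\bar{s})$ for a tree embedding $e : S_0 \to T_n$. Then
\begin{equation}\label{dictionary}
f \mapsto f(\bar{t}) \quad \text{is a bijection from } \Ext(e) \text{ to } (\chi \res \tau)(\bar{a}, \mcT_n).
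\end{equation}

\subsection{The statements proved by induction}

For $0 \leq j \leq \ell$ we consider three statements, which express balance, convergence and elimination.

\begin{itemize}
\item[$(\mr{B}_j)$] For each complete closure type $p(\bar{x}, \bar{y})$ over $\sigma_j$ there is $\alpha_p \in [0,1]$ such that $d_p(\bar{a}) \approx \alpha_p$ for $\bar{a}$ satisfying $p \res \bar{x}$.
\item[$(\mr{C}_j)$] For each complete closure type $p(\bar{x})$ over $\sigma_j$ there is $\gamma_p \in [0,1]$ such that $\mbbP_n(\mcA \models p(\bar{a})) \to \gamma_p$, uniformly for $\bar{a}$ satisfying $p \res \tau$ in $\mcT_n$.
\item[$(\mr{E}_j)$] For each tame $\varphi(\bar{x}) \in PLA^*(\sigma_j)$ there is a $[0,1]$-valued function $h$, independent of $n$, such that $\mcA(\varphi(\bar{a})) \approx h(\tp_j(\bar{a}))$ for $\bar{a} \in (T_n)^{|\bar{x}|}$.
\end{itemize}
The statements $(\mr{B}_0)$ and $(\mr{C}_0)$ hold with all constants equal to 1. For $(\mr{B}_0)$ this uses~\eqref{dictionary} and $\Ext(e) \neq \es$.

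\subsection{Eliminating aggregation functions}

\begin{prop}\label{elimination}
$(\mr{B}_j)$ implies $(\mr{E}_j)$.
\end{prop}

\noindent
{\bf Proof.}
We use induction on the construction of $\varphi$. For local formulas we have equality, and continuous connectives preserve $\approx$. Unused variables may be added, since the type of a tuple determines the types of its subtuples. So let $\varphi(\bar{x})$ be an aggregation~\eqref{aggregation} as in Definition~\ref{tame}, and let $h_i$ be the function already found for $\varphi_i(\bar{x}, \bar{y})$. Fix one of the finitely many complete closure types $q(\bar{x})$ over $\sigma_j$. We need a number $h(q)$ such that $\mcA(\varphi(\bar{a})) \approx h(q)$ for $\bar{a}$ satisfying $q$.

Let $P_i$ be the set of complete closure types $p(\bar{x}, \bar{y})$ over $\sigma_j$ which imply $q \wedge \chi_i$. They all have $p \res \tau = \chi_i \res \tau$. For $\bar{a}$ satisfying $q$, the set $\chi_i(\bar{a}, \mcA)$ is the disjoint union of the sets $p(\bar{a}, \mcA)$, $p \in P_i$. So for these $\bar{a}$, $(\mr{B}_j)$ gives
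\begin{equation}\label{beta}
d_{\chi_i}(\bar{a}) = \sum_{p \in P_i} d_p(\bar{a}) \approx \beta_i, \qquad \text{where } \beta_i = \sum_{p \in P_i} \alpha_p.
\end{equation}
If some $P_i$ is empty, or if the probability that some tuple satisfies $q$ tends to 0, then $h(q) = 0$ works.

Otherwise, some complete closure type $q^+(\bar{x})$ over $\sigma$ with $q^+ \res \sigma_j = q$ is realized with probability not tending to 0. The formula $q^+ \wedge \chi_i$ is satisfiable: take the diagram $(\mcS, \bar{s}\bar{t})$ of a member of $P_i$ and interpret the remaining symbols on $\cl(\bar{s})$ as $q^+$ prescribes. By positivity, $d_{\chi_i}(\bar{a}) \approx \alpha$ for $\bar{a}$ satisfying $q^+$, with $\alpha > 0$. Such $\bar{a}$ exist with probability not tending to 0, so~\eqref{beta} forces $\beta_i = \alpha > 0$.

We can therefore define a profile $\mu_i$ on $\{h_i(p) : p \in P_i\}$ by
\[
\mu_i(c) = \sum_{p \in P_i,\ h_i(p) = c} \alpha_p / \beta_i.
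\]
In the sequence $\bar{r}_i(\bar{a})$ of~\eqref{inputs}, replace the entry $\mcA(\varphi_i(\bar{a}, \bar{b}))$ by $h_i(\tp_j(\bar{a}\bar{b}))$. By the induction hypothesis, the largest change tends to 0 in probability. The proportion of the $\bar{b}$ with $\tp_j(\bar{a}\bar{b}) = p$ is $d_p(\bar{a})/d_{\chi_i}(\bar{a}) \approx \alpha_p/\beta_i$. So for each $\delta > 0$, with probability tending to 1, for all $i$ and all $\bar{a}$ satisfying $q$ we have that $d_{\chi_i}(\bar{a}) \geq \beta_i/2$ and that $\bar{r}_i(\bar{a})$ is $\delta$-close to $\mu_i$.

On this event, \eqref{dictionary} and Lemma~\ref{spread} show that $\bar{r}_i(\bar{a})$ has length 1 if $\chi_i$ has rank 0, and length at least $\beta_i/(2\eta_n) \to \infty$ otherwise. Hence the number $L$ of Lemma~\ref{limit} serves as $h(q)$.
\hfill $\square$

\subsection{Adding one relation symbol}

\begin{prop}\label{step}
Let $1 \leq j \leq \ell$ and suppose that $\theta_{R_j}$ is tame. Then $(\mr{B}_{j-1})$, $(\mr{C}_{j-1})$ and $(\mr{E}_{j-1})$ together imply $(\mr{B}_j)$ and $(\mr{C}_j)$.
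\end{prop}

\noindent
{\bf Proof.}
Let $R = R_j$ have arity $\nu$, let $\mcA' = \mcA \res \sigma_{j-1}$, and let $h$ be the function which $(\mr{E}_{j-1})$ gives for $\theta_R$. Let $p$ be a complete closure type over $\sigma_j$, let $\mcS$ be the structure in its diagram, and put $p' = p \res \sigma_{j-1}$.

For a tree embedding $f : S \to T_n$ and a set $D \subseteq S^\nu$, let $M(f, D)$ be the indicator of the event that $f$ embeds $\mcS \res \sigma_{j-1}$ in $\mcA'$ and
\[
\mcA \models R(f(\bar{u})) \iff \mcS \models R(\bar{u}) \qquad \text{for all } \bar{u} \in D.
\]
With types computed in $\mcS$, define the constant
\[
\pi(D) = \prod_{\bar{u} \in D \cap R^\mcS} h(\tp_{j-1}(\bar{u})) \prod_{\bar{u} \in D \setminus R^\mcS} \big(1 - h(\tp_{j-1}(\bar{u}))\big).
\]
Then
\begin{equation}\label{mean}
\mbbE\big[M(f, D) \mid \mcA'\big] \approx \pi(D)\, M(f, \es) \qquad \text{for all tree embeddings } f : S \to T_n.
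\end{equation}
Indeed, $M(f, \es)$ is determined by $\mcA'$, and if it is 0 then both sides vanish. If it is 1, then $f$ preserves $\tp_{j-1}$. Since the tuples $f(\bar{u})$ are distinct, the left side is then the product defining $\pi(D)$ with $\mcA(\theta_R(f(\bar{u})))$ in place of $h(\tp_{j-1}(\bar{u}))$. So~\eqref{mean} follows from the choice of $h$.

\medskip
\noindent
{\em Convergence.} Let $p(\bar{x})$ have the diagram $(\mcS, \bar{s})$. A tuple $\bar{a}$ satisfying $p \res \tau$ equals $f(\bar{s})$ for a unique tree embedding $f$. The indicators of $p(\bar{a})$ and $p'(\bar{a})$ are $M(f, S^\nu)$ and $M(f, \es)$. Taking expectations in~\eqref{mean} gives $(\mr{C}_j)$, with $\gamma_p = \pi(S^\nu)\gamma_{p'}$.

\medskip
\noindent
{\em Balance.} Let $p(\bar{x}, \bar{y})$ have the diagram $(\mcS, \bar{s}\bar{t})$. Put $S_0 = \cl(\bar{s})$ and $D = S^\nu \setminus (S_0)^\nu$, and let $\kappa$ and $\eta_n$ be as in Lemma~\ref{spread}. For every tree embedding $e : S_0 \to T_n$ let
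\[
Z(e) = \frac{1}{|\Ext(e)|} \sum_{f \in \Ext(e)} M(f, D).
\]
Given $\mcA'$, this is a function of the independent truth values of $R(\bar{b})$, $\bar{b} \in (T_n)^\nu$. Changing the value at $\bar{b}$ changes $Z(e)$ by at most the proportion $w_{\bar{b}}$ of those $f \in \Ext(e)$ for which $\bar{b} \in f(D)$. Each $f$ is counted for $|D|$ tuples, so $\sum w_{\bar{b}} = |D| \leq \kappa^\nu$. If $w_{\bar{b}} > 0$, then $\bar{b}$ has an entry outside $e(S_0)$, and Lemma~\ref{spread} applied to that entry gives $w_{\bar{b}} \leq \eta_n$. Therefore $\sum w_{\bar{b}}^2 \leq \kappa^\nu \eta_n$.

By Lemma~\ref{mcdiarmid} and a union bound over $e$, for each $\varepsilon > 0$,
\[
\mbbP_n\Big(\max_e \big|Z(e) - \mbbE[Z(e) \mid \mcA']\big| \geq \varepsilon\Big) \leq 2\,|T_n|^\kappa \exp\Big(-\frac{2\varepsilon^2}{\kappa^\nu \eta_n}\Big).
\]
This tends to 0, because $|T_n|$ is polynomially bounded and $\eta_n \ln n \to 0$. Averaging~\eqref{mean} over $\Ext(e)$ and using~\eqref{dictionary}, we get
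\[
Z(e) \approx \mbbE[Z(e) \mid \mcA'] \approx \pi(D)\, d_{p'}(e(\bar{s})) \qquad \text{for all } e.
\]
If $\bar{a}$ satisfies $p \res \bar{x}$, then $\bar{a} = e(\bar{s})$ for an $e$ which already preserves $R$ and $\neg R$ on $(S_0)^\nu$, so $d_p(\bar{a}) = Z(e)$. As $\bar{a}$ also satisfies $p' \res \bar{x}$, statement $(\mr{B}_{j-1})$ gives $(\mr{B}_j)$, with $\alpha_p = \pi(D)\alpha_{p'}$.
\hfill $\square$

\section{The main result}\label{main section}

\noindent
Formulas $\varphi(\bar{x})$ and $\psi(\bar{x})$ are \term{asymptotically equivalent} if $\mcA(\varphi(\bar{a})) \approx \mcA(\psi(\bar{a}))$ for $\bar{a} \in (T_n)^{|\bar{x}|}$.

\begin{theor}\label{main}
Let $(\mcT_n : n \in \mbbN^+)$ satisfy Assumption~\ref{trees}. Let $\mbbG$ be a $PLA^*(\sigma)$-network based on $\tau$ in which every $\theta_R$ is tame, and let $\varphi(\bar{x}) \in PLA^*(\sigma)$ be tame. Then, for the distributions $\mbbP_n$ induced by $\mbbG$, the following hold.

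\noindent
(i) $\varphi(\bar{x})$ is asymptotically equivalent to a closure-basic formula.

\noindent
(ii) Let $p(\bar{x})$ be a closure type over $\tau$. There are $k \in \mbbN^+$ and numbers $c_i, \alpha_i \in [0,1]$, $1 \leq i \leq k$, such that for every sufficiently small $\varepsilon > 0$, all large $n$ and all $\bar{a}$ with $\mcT_n \models p(\bar{a})$,
\begin{align*}
&\mbbP_n\big(|\mcA(\varphi(\bar{a})) - c_i| \leq \varepsilon \text{ for some } i\big) \geq 1 - \varepsilon, \quad \text{and} \\
&\big|\mbbP_n\big(|\mcA(\varphi(\bar{a})) - c_i| \leq \varepsilon\big) - \alpha_i\big| \leq \varepsilon \quad \text{for } i = 1, \ldots, k.
\end{align*}
\end{theor}

\noindent
{\bf Proof.}
Starting from $(\mr{B}_0)$ and $(\mr{C}_0)$ and applying Propositions~\ref{elimination} and~\ref{step} in turn, we obtain $(\mr{C}_\ell)$ and $(\mr{E}_\ell)$. Let $h$ be the function which $(\mr{E}_\ell)$ gives for $\varphi$.

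(i) Let $q$ range over the complete closure types over $\sigma$ in the variables $\bar{x}$. The closure-basic formula $\bigwedge_q (q(\bar{x}) \to h(q))$ has the value $h(\tp_\ell(\bar{a}))$ at $\bar{a}$.

(ii) Let $c_1, \ldots, c_k$ be the distinct values of $h$, and let $\alpha_i$ be the sum of the $\gamma_q$ with $q \res \tau = p$ and $h(q) = c_i$. By $(\mr{C}_\ell)$, the probability that $h(\tp_\ell(\bar{a})) = c_i$ tends to $\alpha_i$, uniformly for $\bar{a}$ satisfying $p$. Let $2\varepsilon$ be less than the distance between any two of the $c_i$. With probability tending to 1 we have $|\mcA(\varphi(\bar{a})) - h(\tp_\ell(\bar{a}))| \leq \varepsilon$ for all $\bar{a}$. On that event, $|\mcA(\varphi(\bar{a})) - c_i| \leq \varepsilon$ holds exactly when $h(\tp_\ell(\bar{a})) = c_i$. Both inequalities follow.
\hfill $\square$

\begin{rem}\label{comparison}
{\bf (Comparison with the original statement)}
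We have made explicit three conventions that are needed to read \cite[Theorem~8.1]{KT}.
\begin{enumerate}
\item Closure types may identify variables. Otherwise every closure-basic formula in $x, y$ has the value 1 when $x = y$, and (i) fails for the formula $x \neq y$. If only tuples with distinct entries are of interest, the additional conjuncts can be deleted.
\item The quantifiers used to write down a closure type are exempt from the conditions on aggregations. Otherwise no closure type could serve as a conditioning formula.
\item In (ii), $\varepsilon$ is small enough for the intervals $[c_i - \varepsilon, c_i + \varepsilon]$ to be disjoint. Otherwise one interval may collect the mass of several $c_i$.
\end{enumerate}
We also allow arbitrary local formulas as building blocks, which only enlarges the class of formulas. The remaining difference is in Definition~\ref{tame}(3). When $I = \es$ it is the condition of \cite{KT}. When all ranks are 0, \cite{KT} asks for admissibility, and when some but not all are 0, it asks for $\es$-continuity. In these two cases we ask for $I$-continuity instead. The next examples show that the original condition fails in both cases, and that in the first case ours is the weakest possible condition on $F$ alone.
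\end{rem}

\noindent
In both examples $\mcT_n$ is a root with $n$ children, which are leaves. Assumption~\ref{trees} holds with $\Delta = 1$, $g_1(n) = g_4(n) = n$ and $g_2(n) = g_3(n) = \sqrt{n}$. Let $\sigma = \tau \cup \{R\}$ with $R$ unary and $\theta_R = 0$. Then $\mbbP_n$ is concentrated on one structure, in which the type of the root does not depend on $n$. So for a sentence, each of (i) and (ii) implies that its value converges. The closure types $\mr{root}(y)$ and $\mr{child}(y)$ over $\tau$, saying that $y$ is the root and that $y$ is a child of the root, are positive and have ranks 0 and 1.

\begin{exam}\label{rank zero}
Let $F$ be any $m$-ary aggregation function whose restriction to one-term sequences is discontinuous. Such an $F$ can be $\es$-continuous, and hence admissible: take $m = 1$, with value 1 at the one-term sequence $(0)$ and value 0 elsewhere.

Choose a convergent sequence of points $(c_{n,1}, \ldots, c_{n,m}) \in [0,1]^m$ along which the restriction of $F$ diverges. By linear interpolation there are continuous $\msfC_i : [0,1] \to [0,1]$ with $\msfC_i(1/n) = c_{n,i}$. The tame sentence $\lambda = \mr{length}^{-1}(1 : z : \mr{child}(z))$ has the value $1/n$. Hence
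\[
F\big(\msfC_1(\lambda), \ldots, \msfC_m(\lambda) : y : \mr{root}(y), \ldots, \mr{root}(y)\big)
\]
has the value $F((c_{n,1}), \ldots, (c_{n,m}))$, which does not converge.
\end{exam}

\begin{exam}\label{mixed}
Let $F(\bar{r}_1, \bar{r}_2)$ be 1 if $\bar{r}_1$ has length 1 and $\bar{r}_2$ has even length, and 0 otherwise. Then $F$ is eventually 0 along every $\es$-test, so it is $\es$-continuous. It is even constant on inputs of any fixed lengths. But the sentence $F(1, 1 : y : \mr{root}(y), \mr{child}(y))$ has the value 1 for even $n$ and 0 for odd $n$.
\end{exam}

\end{document}
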